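# Limits of Consistent Variance Estimation in MDP Tree Search with Shared States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recursive Q-function variance estimator of Yue, Xu, Chen, El-Amine, and Fu when it also controls the sampling, as in their OCBA version of Monte Carlo Tree Search. We show that their consistency theorem, proved for an idealized sampling scheme, does not extend to this algorithm when actions share successor states. We work with two-period Markov decision processes having a deterministic best action, equal value gaps, and Gaussian rewards that are identically distributed across the $S$ successor states. In our examples, the sampling proportions almost surely fail to converge. The estimator can miss the variance by any prescribed factor with asymptotic probability at least $1/3$. At every large budget, the largest variance at the realized sample sizes can exceed its optimum by a factor of order $\sqrt S$, although the biased baseline is asymptotically optimal. This order is the exact worst case in the class. If all estimates are recomputed after each rollout, the loss can be exponential in the horizon with four root actions and ten states per period. Finally, approximately solving the balance conditions that the algorithm targets is PPAD-hard.

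## I. Introduction

Monte Carlo Tree Search (MCTS) solves a finite-horizon Markov decision process (MDP) by repeatedly choosing where to simulate. Selection rules based on optimal computing budget allocation (OCBA) make this choice from the estimated mean and variance of each Q-function estimator [2], [3]. The variance estimate thus determines the sample sizes, and the sample sizes in turn determine the variance.

Two variance estimators have been used in these rules. The baseline treats path returns as independent and ignores the uncertainty in successor values. Yue et al. [1] showed that it is biased and introduced a recursive estimator that propagates this uncertainty. They proved consistency, implemented the estimator with node-local statistics, and reported improved selection in MDPs whose actions share successor states.

Their analysis assumes an idealized two-stage sampling scheme and sufficiently accurate successor estimates. As they point out, online MCTS does not follow that scheme. One might expect the difference to disappear in the limit, because the sampling proportions of classical OCBA procedures converge [4], [5]. With shared states, however, sampling one action changes the recursive variance estimates of others. We show that this feedback can prevent convergence.

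Section II defines a class of two-period problems with a deterministic best action, equal gaps, and $S$ successor states with identical Gaussian rewards. On this class, the algorithm loses a factor of at most $8\sqrt S$ in variance, and loses nothing asymptotically if no state is shared. Section III contains the main result, a family on which the algorithm almost surely never settles and loses a factor of at least $\sqrt S/140$. The variance estimator is inconsistent on this family, while the baseline reaches the optimal allocation. Section IV gives an exponential loss for longer horizons when every estimate is kept up to date. Section V proves that the balance conditions are computationally hard, and Section VI concludes.

## II. Sample Allocation with Shared States

A *two-period problem* is an MDP of the following form.

- At the root, a *safe action* $0$ has total reward exactly zero and shares no state with other actions.
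- Every other root action $u\in U$ pays an $\mathcal N(-\Delta,\sigma_u^2)$ reward, where $\Delta,\sigma_u>0$. It moves to state $s\in\{1,\dots,S\}$ with probability $p_{us}$.
- Each of these $S$ states has one action, which pays an $\mathcal N(0,1)$ reward.

All draws are independent. The safe action is the unique best action, and every gap is $\Delta$.

Let $n$ count the rollouts through $U$. Write $N_u(n)$ and $M_s(n)$ for the visit counts, $\hat p_{us}$ for the transition frequencies, and $\hat V_s,\hat\tau_s^2$ for the sample mean and variance at $s$. The sample variance of one observation is zero. An augmented sample of $u$ is a first-period reward plus the current $\hat V_s$ of the state reached. The mean of these samples is $\hat Q_u$, and their sample variance divided by $N_u$ is $\hat\zeta^2_{\mathrm{iid},u}$. The estimator of [1, Eq. (12)] is

$$\hat\zeta_u^2=\hat\zeta^2_{\mathrm{iid},u}+\sum_s\hat p_{us}^2\,\frac{\hat\tau_s^2}{M_s}.\tag{1}$$

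The algorithm OCBA-MCTS-C [1, Algorithm 1] first samples each root action four times, in random order. Thereafter, let $b$ be the action with the largest stored $\hat Q$. It samples $b$ if $N_b/\hat\zeta_b^2<\sum_{a\ne b}N_a/\hat\zeta_a^2$. Otherwise it samples the $a\ne b$ maximizing $\hat\zeta_a^2/(\hat Q_b-\hat Q_a)^2$. We break ties at random and read $N_0/0$ as $+\infty$.

Thus $b$ is sampled whenever $b\in U$. When $b=0$, the algorithm samples the action with the smallest stored value of

$$W_u=\hat Q_u^2/(\Delta^2\hat\zeta_u^2).$$

Backpropagation updates only the sampled path. The *stored value* of $W_u$ at time $n$ is therefore $W_u(n')$, where $n'\le n$ is the latest rollout through $u$.

Suppose the action sample sizes $x_u$ are fixed, and state $s$ receives $m_s(x)=\sum_u x_up_{us}$ samples. By [1, Theorem 1], the variance of $\hat Q_u$ is, to first order,

$$z_u(x)=\frac{\sigma_u^2}{x_u}+\sum_{s:\,p_{us}>0}\frac{p_{us}^2}{m_s(x)}.\tag{2}$$

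Put $w_u=1/z_u$, with $w_u=0$ when $x_u=0$. This function is continuous, nondecreasing, and homogeneous of degree one.

Since the gaps are equal, the least reliable comparison is the one with the largest variance. We define the *loss*

$$L_n=\frac{n\max_u z_u(N(n))}{v^*},\qquad v^*=\min_{x\ge0,\ \sum x_u=1}\ \max_u z_u(x).$$

The best fixed proportions attain the same largest variance with $n/L_n$ rollouts. For a vector $f$, we write $\operatorname{osc}f=\max f-\min f$.

### A. Previous Work

With equal gaps, the selection rule aims at the balance conditions [1, Eq. (19)]

$$z_u(x)=z_v(x)\quad\text{for all }u,v\in U.\tag{3}$$

For independent Gaussian alternatives, sequential OCBA procedures reach their target proportions almost surely. Li and Gao [4] proved this with known variances, and Wu and Zhou [5] with estimated variances and distinct means. Wu and Zhou also showed that rare, poor initial estimates slow the decay of the false selection probability. The failure studied here is different, since it has probability one and persists after the model parameters have been learned.

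In linear regression, repeatedly sampling the point of largest variance converges to an optimal design [6]. That theorem does not apply here, because a rollout observes one random successor rather than a fixed linear combination of all successors.

Our construction makes the algorithm imitate fictitious play, which Shapley [7] showed can cycle. The three-strategy cycle and the use of the best payoff as a Lyapunov function follow Gaunersdorfer and Hofbauer [8]. The rescaling of sample paths follows the fluid-limit method [9]. Pemantle's theorem [10] excludes convergence to unstable equilibria for smooth dynamics, but our rule is discontinuous and uses outdated values. Section III-C therefore uses a rescaling argument of the kind familiar from partial differential equations [11].

### B. Limiting Allocation Paths

**Lemma 1.** *Almost surely, every $u\in U$ is sampled infinitely often, $b=0$ eventually, and*

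$$\hat\zeta_u^2(n)\sim z_u(N(n)),\qquad W_u(n)\sim w_u(N(n)).$$

*Proof.* Attach an i.i.d. sequence of outcomes to each action and state. If $u$ is sampled infinitely often, so are its successors. The strong law gives $\hat Q_u\to-\Delta$, $\hat p_{us}\to p_{us}$, $\hat\tau_s^2\to1$, and $N_u\hat\zeta^2_{\mathrm{iid},u}\to\sigma_u^2$. Hence $W_u\to\infty$.

Eventually only such actions are sampled. Their stored means are negative, so eventually $b=0$. An action sampled finitely often would keep a fixed stored value of $W$. This value is finite because its rewards have a density. The action would then be preferred to all those sampled infinitely often, a contradiction. Finally, $M_s=\sum_uN_u\hat p_{us}\sim m_s(N)$, and the result follows from (1). ∎

The next lemma shows that outdated values do not affect rescaled limits.

**Lemma 2.** *Let $r_k\to\infty$ and $j_k(t)=n_k+\lfloor r_kt\rfloor$. Suppose that, locally uniformly on an open interval, $j_k(t)\to\infty$ and*

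$$\frac{N(j_k(t))-N(n_k)}{r_k}\to y(t),\qquad \frac{W(j_k(t))-c_k\mathbf 1}{r_k}\to f(t),$$

*where the $c_k$ are scalars and $f$ is continuous. Suppose also that the stored value of each $W_v$ is at most $W_v(j_k(t))+o(r_k)$, locally uniformly. Then $y_u$ is constant near every $t$ at which $f_u(t)>\min f(t)$.*

*Proof.* Choose $v$ and a neighborhood of $t$ on which $\inf f_u>\sup f_v$. For large $k$, once $u$ is sampled in the corresponding time window, its stored value exceeds that of $v$ for the rest of the window. So $u$ is sampled there at most once. ∎

An *allocation path* is a locally uniform limit $x(t)$ of $N(\lfloor r_kt\rfloor)/r_k$, with $r_k\to\infty$. By Arzelà–Ascoli, every such sequence $r_k$ has a subsequence producing one. The path is Lipschitz and nondecreasing, with $\sum_ux_u(t)=t$. Lemma 1 and the monotonicity of $w$ verify the hypotheses of Lemma 2, so

$$x_u\text{ is constant near any }t>0\text{ with }w_u(x(t))>\min_vw_v(x(t)).\tag{4}$$

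Moreover, $x_v(t)>0$ for every $v$ and $t>0$. Otherwise $\min w=0$ on $(0,t)$, and (4) would keep every coordinate at zero.

### C. Upper Bounds on the Loss

The *baseline* of [1] uses the same selection rule, but replaces $\hat Q_u$ and (1) by a running mean and a running i.i.d. variance estimate.

**Theorem 1.** *In every two-period problem, the following hold almost surely.*

1. *Under OCBA-MCTS-C, $\limsup_n L_n\le8\sqrt S$.*
2. *If no two actions share a successor, its sampling proportions converge and $L_n\to1$.*
3. *Under the baseline, $N_u(n)/n\to\sigma_u^2/\sum_v\sigma_v^2$.*

*Proof.* For part 1, take an allocation path and put $z(t)=\max_uz_u(x(t))$ and $z=z(1)$. It suffices to show $z\le8\sqrt S\,v^*$. Let $x^*$ attain $v^*$, and put $m^*=m(x^*)$ and $\beta=2v^*/z$.

Consider $t\le1$ and $u$ with $\dot x_u(t)>0$. By (4), $z_u(x(t))=z(t)\ge z$. Suppose $x_u\ge\beta x_u^*$. The first term of (2) and the terms with $m_s\ge\beta m_s^*$ sum to at most $v^*/\beta=z/2$. The remaining terms, divided by $z(t)$, therefore sum to at least $1/2$. Each of these quotients is at most one, and hence at most its square root. In all cases,

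$$1\le\mathbb 1\{x_u<\beta x_u^*\}+2\sum_s\mathbb 1\{m_s<\beta m_s^*\}\frac{p_{us}}{\sqrt{zm_s}}.$$

Multiply by $\dot x_u$, sum over $u$, and integrate over $[0,1]$. This gives

$$1\le\beta+4\sum_s\sqrt{\beta m_s^*/z}\le\frac{2v^*+4\sqrt{2v^*S}}{z}.$$

Cauchy–Schwarz in (2) gives $v^*\ge1$. Thus $z/v^*\le2+4\sqrt{2S}\le8\sqrt S$.

In part 2, $w_u(x)=x_u/c_u$ with $c_u=\sigma_u^2+1$. By (4), the difference $x_u/c_u-x_v/c_v$ cannot increase while it is positive. It starts at zero, so all $x_u/c_u$ are equal. This is the optimal allocation.

For part 3, the successor estimates entering the running statistics tend to zero. The proof of Lemma 1 then gives $W_u\sim N_u/\sigma_u^2$, and the preceding argument applies with $c_u=\sigma_u^2$. ∎

## III. Failure of Convergence

### A. A Cyclic MDP

Index both $U$ and the successor states by pairs $(g,i)\in\mathbb Z_3\times\{1,\dots,K\}$. We call $g$ the group. Action $(g,i)$ moves to state $(g,i)$ with probability $q$. Otherwise it moves to a uniformly chosen state of group $g-1$. Set $\sigma_u^2=\gamma q^2$ with $q,\gamma>0$, and assume

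$$\max(q,\ \varepsilon,\ 4\gamma)\le0.01,\qquad\text{where }\varepsilon=\frac{(1-q)^2}{Kq^2}.\tag{5}$$

Put $\kappa=1+\varepsilon+\gamma$. Rotating the groups and permuting indices within a group preserve the MDP, and these symmetries act transitively on $U$. Since $\max_uz_u$ is convex, equal allocation is optimal and $v^*=3\kappa Kq^2$. Equal allocation also satisfies (3).

The construction uses the fact that samples flow with weights $p_{us}$, whereas variance flows back with weights $p_{us}^2$. The variance of an action in group $g$ comes mainly from its own state, but its rollouts go mainly to group $g-1$. Sampling the most uncertain group therefore mostly benefits another group.

### B. Behavior Away from Equal Allocation

Define $\lambda_n=Kq^2\min_uw_u(N(n))/n$ and $\lambda^*=1/(3\kappa)$, so that $L_n=\lambda^*/\lambda_n$. Let $\mathcal C$ be the event that $N(n)/n$ converges to equal allocation.

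**Lemma 3.** *Almost surely, either $\mathcal C$ occurs or $\limsup_n\lambda_n\le2.6q$.*

*Proof.* Take an allocation path. Within a group, a larger $x_u$ gives a strictly larger $w_u$. As in Theorem 1, the coordinates of each group therefore stay equal. Let $X_g$ be their sum. The states of group $g$ receive total mass $Y_g=qX_g+(1-q)X_{g+1}$, and $z_{(g,i)}=Kq^2/\omega_g$, where

$$\frac1{\omega_g}=\frac\gamma{X_g}+\frac1{Y_g}+\frac\varepsilon{Y_{g-1}}.\tag{6}$$

Put $\ell=\min_g\omega_g$ and $\lambda(t)=\ell(t)/t$. Call $g$ *active* if $\omega_g=\ell$. Only active groups grow, and every $Y_g$ is at least $\ell$. Summing (6) gives $\sum_g1/\omega_g\ge9\kappa/t$. Hence $\lambda(t)\le\lambda^*$, with equality exactly when the $X_g$ are equal.

Whenever $\ell\ge2qt$, we have

$$X_g\ge Y_{g-1}-qt\ge\ell/2\ \text{ for all }g,\qquad Y_g\le\theta\ell\ \text{ for active }g.\tag{7}$$

The second bound follows from the first and (6), with $\theta=(1-\varepsilon-2\gamma)^{-1}$. Note that $\theta^2<1.04$.

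*Step 1: a first contraction.* Suppose $2q\le\lambda(t)<\lambda^*$. If all three groups were active, (6) and (7) would give

$$\frac{(1-\varepsilon)(1-2q)}{\theta^2\ell^2}\operatorname{osc}X\le(1-\varepsilon)\operatorname{osc}(1/Y)\le\gamma\operatorname{osc}(1/X)\le\frac{4\gamma}{\ell^2}\operatorname{osc}X.$$

This forces $\operatorname{osc}X=0$, contrary to $\lambda(t)<\lambda^*$. So some $g$ is active while $g+1$ is not. At almost every such time, $\dot Y_g\le q$ and

$$\dot\ell=\ell^2\left(\frac{\gamma\dot X_g}{X_g^2}+\frac{\dot Y_g}{Y_g^2}+\frac{\varepsilon\dot Y_{g-1}}{Y_{g-1}^2}\right)\le4\gamma+q+\varepsilon\le0.03.$$

In particular, $\lambda$ cannot return to $\lambda^*$, and

$$\lambda(1)<\lambda^*\ \Longrightarrow\ (\ell(t)-0.03t)_+\text{ is nonincreasing for }t\ge1.\tag{8}$$

*Step 2: a second contraction.* We claim that

$$\lambda(1)\le0.03\ \Longrightarrow\ \lambda(2)\le0.65\max(\lambda(1),4q).\tag{9}$$

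We may assume $\ell(2)>4q$. Let $t_0$ be the first time in $[1,2]$ with $\ell\ge4q$. Then $\ell(t_0)=\max(\ell(1),4q)$, and (7) holds on $[t_0,2]$. By (8), $\ell\le0.06$ there. A group $h$ with $Y_h(1)\ge1/3$ is consequently never active on this interval.

Let $t_1$ be the first time in $[t_0,2]$ at which $h-1$ is active, with $t_1=2$ if there is none. On $[t_0,t_1)$, only $h+1$ is active, so $\dot Y_{h+1}\le q$. On $[t_1,2]$, we have $\dot Y_{h-1}\le q$ because $X_h$ is constant. By (7),

$$\ell(t_1)\le\theta\ell(t_0)+q(t_1-t_0),\qquad\ell(2)\le\theta\ell(t_1)+q(2-t_1).$$

Thus $\ell(2)\le\theta^2(\ell(t_0)+q)\le1.3\,\ell(t_0)$, which proves (9).

*Step 3: return to the algorithm.* If $\mathcal C$ fails, some allocation path has unequal $X_g(1)$, so $\liminf\lambda_n<\lambda^*$. Fix $c$ strictly between $\max(0.03,\liminf\lambda_n)$ and $\lambda^*$. By (8) and compactness, for large $n$ the inequality $\lambda_n\le c$ implies both $\lambda_{2n}\le c$ and $\max_{n\le j\le2n}\lambda_j\le c+o(1)$. Iterating gives $\bar\lambda:=\limsup\lambda_n\le c$.

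Choose an allocation path with $\lambda(2)=\bar\lambda$. It has $\lambda(1)\le\bar\lambda$. Now (8) gives $2(\bar\lambda-0.03)_+\le(\bar\lambda-0.03)_+$, so $\bar\lambda\le0.03$. Then (9) gives $\bar\lambda\le2.6q$. ∎

### C. Instability of Equal Allocation

It remains to exclude $\mathcal C$. In this subsection we multiply $W$ and $w$ by $q^2\kappa^2$, which does not change the rule. Put $\alpha=q+\gamma$, and let $\bar y_g$ be the average of a vector $y$ over group $g$. Differentiating (2) shows that the Jacobian $J$ of $w$ at equal allocation is given by

$$(Jy)_{(g,i)}=\alpha y_{(g,i)}+(1-q)\bar y_{g+1}+\varepsilon(1-q)\bar y_g+\varepsilon q\,\bar y_{g-1}.\tag{10}$$

Its entries are positive, and its row and column sums equal $\kappa$. It is also invertible. On vectors with zero group averages it is multiplication by $\alpha$. On vectors constant within groups, the coefficient $1-q$ exceeds the sum of the other coefficients.

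A *linear path* is a Lipschitz pair $(f,y)$ such that, almost everywhere, $\dot f=J\dot y$ and $\dot y$ is a probability vector supported on the minimizers of $f$. Let $\mathbf e_u$ denote a coordinate vector.

**Lemma 4.** *A linear path on $\mathbb R$ with bounded $\operatorname{osc}f$ has $\operatorname{osc}f\equiv0$. A linear path on $[0,\infty)$ with $f(0)=-\mathbf e_u$ has unbounded $\operatorname{osc}f$.*

*Proof.* Let $\bar f$ be the average of all coordinates, and define

$$d_g=\sum_i\Big(\max_{i'}f_{(g,i')}-f_{(g,i)}\Big),\qquad d=\sum_gd_g,\qquad\Phi=\bar f-\min f-d.$$

The following derivative identities hold almost everywhere. If $d_g>0$, the largest coordinates of group $g$ are not sampled, so (10) gives $\dot d_g=-\alpha\sum_i\dot y_{(g,i)}$. If $d_g=0$, then $\dot d_g=0$ and the rates $\dot y_{(g,i)}$ are equal. In both cases, $\alpha\dot y_v\le\alpha/K-\dot d$ for every $v$.

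If each group contains a minimizer, then $\max f\le\min f+d$ and $\Phi\le0$. So when $\Phi>0$, some group $g$ contains a minimizer $v$ while group $g+1$ contains none. By (10), $\min f$ then grows at rate at most $\alpha\dot y_v+\varepsilon/K$. Since $\bar f$ grows at rate $\kappa/(3K)$,

$$\Phi>0\ \Longrightarrow\ \dot\Phi\ge(\kappa/3-\alpha-\varepsilon)/K\ge0.3/K.\tag{11}$$

Once $\Phi$ is positive, it and $\operatorname{osc}f$ therefore tend to infinity.

Suppose $\operatorname{osc}f$ is bounded on $\mathbb R$. Since $J$ is invertible, $y(t)-t\mathbf 1/(3K)$ is bounded. If $d_g(t_0)>0$, then $d_g$ is positive at all earlier times, and its derivative formula gives $d_g(t)\to\infty$ as $t\to-\infty$. Hence $d\equiv0$. By (11), $\bar f=\min f$ at all times.

Now let $f(0)=-\mathbf e_u$, with $u$ in group $g$. Only $u$ is sampled until it reaches the level of group $g+1$. By (10), this happens at the time $t_1$ satisfying $1-\alpha t_1=\varepsilon(1-2q)t_1/K$. At that time $d\le\varepsilon t_1/K$, whereas group $g-1$ gives

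$$\bar f-\min f\ge(1-q-\varepsilon q)\,t_1/(3K).$$

Thus $\Phi(t_1)>0$, and (11) applies. ∎

The next proof shows that, on $\mathcal C$, the differences between the $W_u$ can be no larger than the nearby noise. A single large reward then starts the second path of Lemma 4 and violates this bound.

**Lemma 5.** $\mathbb P(\mathcal C)=0$.

*Proof. Step 1: linearization.* Let $T(n)$ collect the following sums over the first $n$ rollouts:

- for each possible transition, its count and total first-period reward;
- for each action, its total squared first-period reward;
- for each state, its total reward and total squared reward.

Let $\mu_u$ be the mean increment of $T$ under action $u$. Then $T(n)=\sum_uN_u(n)\mu_u+\xi(n)$, where $\xi$ is a martingale whose increments have bounded conditional variance. In particular, $\xi(n)/n\to0$ almost surely.

On $\mathcal C$, all counts grow linearly. Replacing the divisors $N_u-1$ and $M_s-1$ by $N_u$ and $M_s$ therefore gives $W(n)=F(T(n))+O(1)$. Here $F$ is homogeneous of degree one, is smooth near $\bar\mu=\sum_u\mu_u/(3K)$, and satisfies $F(\sum_ux_u\mu_u)=w(x)$. Let $A$ be its derivative at $\bar\mu$. On $\mathcal C$, the mean value theorem gives, uniformly for $n/2\le j\le2n$,

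$$\begin{aligned}W(j)-W(n)={}&J\big(N(j)-N(n)\big)+A\big(\xi(j)-\xi(n)\big)\\&+o\big(|j-n|+\|\xi(j)-\xi(n)\|\big)+O(1).\end{aligned}\tag{12}$$

The squared first-period rewards of $u$ enter only $\hat\zeta^2_{\mathrm{iid},u}$. So $A$ maps the corresponding coordinate vector to $-c\,\mathbf e_u$ for some $c>0$.

*Step 2: a bound in terms of the noise.* Work on $\mathcal C$, and put $D(j)=\operatorname{osc}W(j)$, so that $D(j)=o(j)$. Suppose $n_k\to\infty$, $\nu_k\ge1$, and $\eta_k\to0$ satisfy

$$\|W(j)-W(n_k)-J(N(j)-N(n_k))\|\le\nu_k+\eta_k|j-n_k|\tag{13}$$

on $I_k=[n_k/2,2n_k]$. We claim that, uniformly on $I_k$,

$$D(j)\le O(\nu_k)+o(|j-n_k|).\tag{14}$$

Enlarge $\eta_k$, keeping $0<\eta_k\to0$, so that $D\le\eta_kn_k$ on $I_k$. Let $n_k'$ maximize $D(j)-\sqrt{\eta_k}\,|j-n_k|$ on $I_k$, and put $r_k=D(n_k')$. It suffices to prove $r_k=O(\nu_k)$. Suppose instead that $r_k/\nu_k\to\infty$ along a subsequence.

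By maximality, $|n_k'-n_k|\le r_k/\sqrt{\eta_k}=o(n_k)$. For $j$ within any fixed multiple of $r_k$ from $n_k'$, we thus have $j\in I_k$ and $D(j)\le(1+o(1))r_k$. The right side of (13) is $o(r_k)$ for these $j$.

On $\mathcal C$, the latest rollout $j'\le j$ through any action $v$ also lies in $I_k$ for large $k$. If $c_0>0$ is the smallest entry of $J$, then (13) gives

$$W_v(j)-W_v(j')\ge(c_0-\eta_k)(j-j')-2\nu_k-2\eta_k|j-n_k|\ge-o(r_k).\tag{15}$$

This is the bound on stored values required by Lemma 2. Center time at $n_k'$, subtract $\min W(n_k')$ from $W$, and rescale by $r_k$. A subsequence converges to a linear path on $\mathbb R$ with $\operatorname{osc}f\le1$ and $\operatorname{osc}f(0)=1$. This contradicts Lemma 4 and proves (14).

*Step 3: choosing the times.* This step does not condition on $\mathcal C$. Fix an integer $k\ge1$. By Doob's inequality, the conditional probability that $\xi$ varies by more than $a$ over a future block of length $2^i$ is at most $C2^i/a^2$. Also, $\sum_i2^i/(R+2^{i-1}/k)^2\to0$ as $R\to\infty$. We can therefore choose $R_k\ge1$ so that, for every even $n$, each of the following has probability at least $1/2$ given the history at the start of its interval:

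$$\begin{aligned}\|\xi(j)-\xi(n)\|&\le R_k+|j-n|/k&&\text{for all }j\in[n/2,n],\\ \|\xi(j)-\xi(n+1)\|&\le R_k+|j-n|/k&&\text{for all }j\in[n+1,2n].\end{aligned}$$

Between these intervals, require rollout $n+1$ to have second-period reward in $[-1,1]$ and first-period reward $\rho$ satisfying

$$|\rho|\le1\ \text{ if }D(n)>kR_k,\qquad\rho^2\ge k^2R_k\ \text{ if }D(n)\le kR_k.$$

The rewards are Gaussian, so this requirement has conditional probability at least some $\pi_k>0$ independent of $n$. Given the history at $n/2$, all three requirements hold with probability at least $\pi_k/4$, and they are determined by time $2n$.

Apply the conditional Borel–Cantelli lemma along $n=4^i$. Almost surely, for every $k$, the requirements hold infinitely often. Choose such times $n_k\to\infty$.

*Step 4: contradiction on $\mathcal C$.* Suppose $D(n_k)>kR_k$ for infinitely many $k$. Along these $k$, (12) gives (13) with $\nu_k=O(R_k)$. Then (14) gives $D(n_k)=O(R_k)$, which is impossible.

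So eventually $D(n_k)\le kR_k$, and rollout $n_k+1$ has $\rho_k^2\ge k^2R_k$. Pass to a subsequence on which this rollout uses a fixed action $u$, and put $\Lambda_k=c\rho_k^2$. Then $D(n_k)=o(\Lambda_k)$. Also $\Lambda_k=o(n_k)$, since $T(n)/n$ converges. By (12), uniformly on $I_k$,

$$W(j)=W(n_k)+J(N(j)-N(n_k))-\Lambda_k\mathbf e_u\mathbb 1\{j>n_k\}+o(\Lambda_k+|j-n_k|).$$

Rescale by $\Lambda_k$, going forward from time $n_k+1$. The calculation in (15) again bounds the stored values, because coordinates other than $u$ have no jump and $u$ is updated at its jump. Lemma 2 yields a linear path on $[0,\infty)$ with $f(0)=-\mathbf e_u$.

On the other hand, (13) holds with $\nu_k=2\Lambda_k$. By (14), this path has bounded $\operatorname{osc}f$, contradicting Lemma 4. ∎

### D. Loss and Inconsistency

**Theorem 2.** *Consider the cyclic MDP under (5), with any $\Delta>0$. Put $\delta=8q+\varepsilon+2\gamma$.*

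1. *Almost surely, OCBA-MCTS-C has $\liminf_nL_n\ge1/(8q)$, whereas the baseline has $L_n\to1$.*
2. *Almost surely, the sampling proportions of OCBA-MCTS-C do not converge.*
3. *For every $u\in U$, every $1<c<\delta^{-1/2}$, and every deterministic sequence $v_n>0$, the estimator (1), evaluated on the data from OCBA-MCTS-C, satisfies*
$$\liminf_n\ \mathbb P\Big(\hat\zeta_u^2(n)/v_n\notin[1/c,\,c]\Big)\ge\frac13.$$
*In particular, this holds for $v_n=\operatorname{Var}\hat Q_u(n)$.*

*Proof.* Lemmas 3 and 5 give $\liminf L_n\ge1/(7.8\kappa q)\ge1/(8q)$. By Theorem 1, the baseline converges to equal allocation. This proves part 1.

Every allocation path now has $\ell\le2.6qt$. We claim that $\max_g\omega_g\ge\ell/\delta$. Choose $h$ with $X_{h+1}\ge t/3$, so that $Y_h\ge0.33t$. If $X_h\ge\ell/2$, then (6) gives $\ell/\omega_h\le2\gamma+8q+\varepsilon$. If $X_h<\ell/2$, then $Y_{h-1}\ge\ell$ forces $X_{h-1}\ge\ell/(2q)$. In that case $Y_{h+1}\ge\ell/(3q)$ and $\ell/\omega_{h+1}\le\gamma+3q+\varepsilon$. This proves the claim.

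If $N(n)/n$ converged, the allocation path would be linear in $t$ with positive coordinates. By (4), all $\omega_g$ would be equal. Since $\delta<1$, this proves part 2.

Allocation paths have equal coordinates within groups. The claim and Lemma 1 therefore show that, for all large $n$, there are two groups such that every estimate in one exceeds $c^2$ times every estimate in the other. One of these groups lies entirely outside $[v_n/c,cv_n]$. Thus at least a third of the estimates are eventually outside this interval. All estimates have the same distribution by symmetry, and Fatou's lemma gives part 3. ∎

Three consequences follow.

- **The worst-case loss has order $\sqrt S$.** Take $K\ge10^6$, $q=10/\sqrt K$, and $\gamma=1/400$. Then $S=3K$ and $\liminf L_n\ge\sqrt S/140$, matching Theorem 1 up to a constant. We have not optimized the constants.
- **The estimation error can be arbitrarily large.** Choosing $q$ and $\gamma$ small, and then $K$ large, makes $\delta$ arbitrarily small.
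- **The conclusion of [1, Theorem 5] fails online.** Since $\liminf N_u\hat\zeta_u^2\ge\sigma_u^2$, part 3 shows that $N_u(\hat\zeta_u^2-\operatorname{Var}\hat Q_u)$ does not tend to zero in probability. By Lemma 1, the estimator still tracks (2) at the realized sample sizes. It is these sample sizes that never stabilize.

## IV. Longer Horizons

A longer horizon can replace the large number of states. In this section we use *full updating*, in which all values and recursive variance estimates are recomputed after every rollout. The recursion at a general action is $\hat\zeta^2=\hat\zeta^2_{\mathrm{iid}}+\sum_s\hat p_s^2\hat\zeta^2(s)$, as in [1].

**Theorem 3.** *For every $H\ge22$, there is an MDP of horizon $H$, with four root actions (one of them safe) and at most ten states per period, with the following property. Almost surely, OCBA-MCTS-C with full updating has nonconvergent proportions and*

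$$\liminf_nL_n\ge2^{H/2}/200,$$

*whereas the baseline has $L_n\to1$. Here $L_n$ is defined from the actual first-order variances, given in (16).*

*Proof.* Put $q=20\cdot2^{-H/2}$ and $\gamma=1/400$. Besides the safe action, there are three root actions $g\in\mathbb Z_3$, each paying $\mathcal N(-\Delta,\gamma q^2)$. All later states have one action. The last period has three states $s_g$ paying $\mathcal N(0,1)$.

Each of the $H-2$ intermediate periods has one direct state and two mixing states for each $g$, all with zero reward. With probability $q$, action $g$ follows its direct states to $s_g$. Otherwise it visits one of its two mixing states in each period, chosen by independent fair coins, and ends at $s_{g-1}$. The safe action uses one further state per period.

Under full updating, all visited mixing states of $g$ have the same estimated value. The i.i.d. terms at all intermediate states therefore vanish. The squared probabilities of the mixing routes sum to $(1-q)^22^{-(H-2)}$. Hence the recursive estimate is asymptotic to $q^2/\omega_g$, where $\omega_g$ is given by (6) with $X_g=N_g$ and

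$$\varepsilon=(1-q)^22^{-(H-2)}/q^2\le0.01.$$

Lemma 1 holds with these limiting scores. The only new point is that an action sampled finitely often must have bounded $W_g$. Two of its four initial rollouts end at the same state, and their distinct first-period rewards keep its sample variance bounded away from zero.

Lemmas 2–5 and the nonconvergence argument use only the size of $\varepsilon$, not its relation to $K$. They therefore apply with groups of size one. In Lemma 5, we add the intermediate transition counts to $T$ and take $j'=j$ in (15). Thus the proportions do not converge, and $\ell\le2.6qt$ on every allocation path.

It follows that $\min_gY_g<3qt$. Otherwise every $X_g\ge2qt$, and (6) would give $\ell>2.9qt$.

The estimator $\hat Q_g$ is its mean first-period reward plus a weighted average of $\hat V(s_g)$ and $\hat V(s_{g-1})$. Its actual first-order variance at fixed sample sizes is

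$$\frac{\gamma q^2}{X_g}+\frac{q^2}{Y_g}+\frac{(1-q)^2}{Y_{g-1}}.\tag{16}$$

The largest of these is at least $(1-q)^2/(3qt)$, while equal allocation gives at most $3/t$. The loss is therefore at least $1/(10q)=2^{H/2}/200$.

Equal allocation is optimal by convexity and symmetry. The baseline's successor estimates tend to zero by backward induction, so it converges to equal allocation as in Theorem 1. ∎

## V. Complexity of the Balance Conditions

One could try to repair the algorithm by solving (3) directly. A solution always exists: the closed sets $\{x:w_u(x)=\max_vw_v(x)\}$ satisfy the Knaster–Kuratowski–Mazurkiewicz lemma, since $w_u=0$ when $x_u=0$. Finding a solution is hard, even when the MDP is known.

**Theorem 4.** *Given a two-period problem with rational parameters and an integer $1/\delta$ in unary, it is PPAD-hard to find a positive probability vector $x$ with*

$$\max_uz_u(x)\le(1+\delta)\min_uz_u(x).$$

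*Proof.* Chen, Deng, and Teng [12, Theorem 1.2] proved that, for every $c>0$, finding an $r^{-c}$-approximate Nash equilibrium of an $r\times r$ bimatrix game with payoffs in $[0,1]$ is PPAD-complete.

We first apply the standard symmetrization. Rescale the payoff matrices $R,C$ to $[1/2,1]$, and let

$$B=\begin{pmatrix}0&R\\C^{\mathsf T}&0\end{pmatrix},\qquad G=2r.$$

Suppose a probability vector $y$ satisfies, for some $\eta\le1/8$,

$$y_g>0\ \Longrightarrow\ (By)_g\ge\max_h(By)_h-\eta.\tag{17}$$

Each half of $y$ has mass at least $1/4$. Otherwise the strategies in that half would earn more than $3/8$, and those in the other half less than $1/4$. The normalized halves thus form an $8\eta$-approximate equilibrium of the original game. It suffices to obtain (17) for inverse-polynomial $\eta$.

Take $\delta<1/(8G)$, and put $q=1/(4G)$, $K=24G/\delta$, and $\sigma_u^2=q\delta^2/2$. Use actions and states $(g,i)$ with $g\le G$ and $i\le K$, and one extra state. Action $(h,j)$ moves to state $(g,i)$ with probability

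$$q\,\mathbb 1\{(g,i)=(h,j)\}+\frac qK\big(2-B_{gh}-\mathbb 1\{g=h\}\big).$$

The remaining probability, which is at least $1/2$, goes to the extra state.

Let $x$ satisfy the condition in the theorem, and let $X$ be its vector of group totals. State group $g$ has mass $Y_g=q(2-(BX)_g)\le2q$. Hence $\mu:=\min_{g,i}m_{(g,i)}(x)\le2q/K$.

In (2), the extra state contributes at most $2\le16Gq^2/(K\mu)$. The other states contribute $q^2/m_u$ plus at most $8Gq^2/(K\mu)$. Therefore

$$\frac{q^2}{m_u}\le z_u\le\frac{\sigma_u^2}{x_u}+\frac{q^2}{m_u}+\frac{\delta q^2}{\mu}.$$

The lower bound and the balance condition give $z_u\ge(1-\delta)q^2/\mu$ for every $u$.

Suppose $X_g\ge\delta$, and let $u$ have the largest $x_u$ in group $g$. Then $x_u\ge\delta/K$ and $m_u\ge Y_g/K$, so $\sigma_u^2/x_u\le\delta q^2/\mu$. Combining these bounds gives

$$(1-3\delta)Y_g\le K\mu\le\min_hY_h.$$

Consequently, $(BX)_g\ge\max_h(BX)_h-6\delta$. Deleting the coordinates of $X$ below $\delta$ and renormalizing changes each payoff by at most $G\delta$. The result satisfies (17) with $\eta=(6+2G)\delta$. The construction has polynomial size for inverse-polynomial $\delta$. ∎

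By contrast, the allocation attaining $v^*$ solves a convex program. The hardness comes from requiring equal variances, which is no longer equivalent to minimizing the largest variance once states are shared.

## VI. Conclusion

We examined whether the consistency of the recursive variance estimator survives when the estimator controls OCBA sampling. For the two-period class of Section II, we showed that (i) shared states can cause almost sure nonconvergence and inconsistency; (ii) the worst-case loss in variance has exact order $\sqrt S$, and is attained where the biased baseline is optimal; and (iii) approximately solving the balance conditions is PPAD-hard. Under full updating, the loss can grow exponentially with the horizon.

Our examples use a deterministic best action and equal gaps. They measure efficiency through variance, and we have not derived bounds on the probability of correct selection. We also leave open whether Theorem 3 holds when only the sampled path is updated, and whether $(\hat Q_u-Q_u)/\hat\zeta_u$ remains asymptotically normal while the allocation oscillates. The results suggest basing selection on the convex allocation problem, which credits a rollout for the variance it removes from every action.
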